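# Conservative Planning: Approximating Subgame-Perfect Value Sets from Inside in Almost Every Stochastic Game with Public Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents can rely on a joint plan when none of them gains by leaving it. A planner for such agents should therefore return exact equilibria, and should find enough of them that no good agreement is missed. Existing general guarantees give up one of these goals: either the plans are only approximate equilibria, or they are not known to approach the full equilibrium set. We show that both goals can almost always be met in finite discounted stochastic games with perfect monitoring and public randomization. For any number of players, any transition function, all but countably many discount factors, and almost all rewards, a simple dynamic program converges to the set of pure subgame-perfect values while returning only strict finite-state equilibria. For a fixed number of players we also give a fully polynomial approximation scheme, polynomial in the effective horizon as well. It allows arbitrary rewards and transitions, provided that one number, a small chance of restarting from a random state, avoids a set of small measure. The scheme extends to correlated equilibria, and to mixed equilibria with a fixed number of actions, when each player's equilibrium payoffs vary by at least the requested accuracy.

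**Keywords:** stochastic games, subgame-perfect equilibria, inner approximation, smoothed analysis.

## 1 INTRODUCTION

We consider agents who play a general-sum stochastic game, see each other's actions, and share a public source of randomness. Before play they agree on a plan. Nobody enforces the agreement, so the plan has to be a subgame-perfect equilibrium.

Murray and Gordon [1] asked three things of a planner for this setting. It should be *conservative*, so that every value it reports belongs to a true equilibrium. It should be *convergent*, so that more computation brings the reported values close to the whole equilibrium set. And it should be *efficient*. Their negotiation protocol needs all three: agents reject proposals that fail an equilibrium check, and they can bargain only over plans that somebody has found.

The difficulty is that incentives are discontinuous. Rounding a future value inward can make a present action unenforceable. Losing that action removes more values, and the losses can spread until no cooperation is left. The general convergence results we know of avoid this collapse by letting incentive constraints be slightly violated. But the values of approximate equilibria can be far from those of every exact equilibrium.

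This paper shows that the collapse is confined to rare games. Punishments are computed along with the plans, and the discount factor need not be close to 1. We prove three results.

1. **Convergence.** Fix any transition function. For all but countably many discount factors and almost all rewards, every pure equilibrium value is a limit of values of strict finite-state equilibria, and a conservative algorithm finds them (Theorem 1).
2. **Efficiency.** Take any game with a fixed number of players, and add a small chance $\kappa$ of restarting. Unless $\kappa$ lies in a set of length $\delta$, we compute exact equilibria of the resulting game that come within $\epsilon$ of all its pure equilibrium values. The time is polynomial in the input length, $1/\epsilon$, $1/\delta$ and the effective horizon. In a repeated game, $\kappa$ is just a change in the discount factor (Theorem 2).
3. **Mixed and correlated play.** A similar guarantee holds for correlated equilibria, and for mixed equilibria with a fixed number of actions, if each player has at least $\epsilon$ at stake. Without these two conditions, exact finite-state equilibria are still dense for all but countably many $\kappa$ (Theorem 3).

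## 2 BACKGROUND

### 2.1 STOCHASTIC GAMES

A game $G$ has a set $S$ of $N$ states, $P$ players, a finite set of joint actions $A=A_1\times\dots\times A_P$, transition probabilities $T(s,a)(s')$, rewards $R(s,a)\in\mathbb R^P$, and a discount factor $\gamma\in[0,1)$. Each player maximizes her expected discounted total reward. Except in the example below, we scale rewards to lie in $[0,1]$.

For a function $x$ on states, write $T(s,a)x=\sum_{s'}T(s,a)(s')\,x(s')$. Put $K=\gamma T$ and $H=\lceil 2/(1-\gamma)\rceil$. All values lie in $[0,H]^P$, and they still do if the discount factor is raised to $(1+\gamma)/2$.

Distances use the maximum norm. For families of sets indexed by states, $\mathbf X\subseteq_\epsilon\mathbf Y$ means that for every $s$, each point of $\mathbf X(s)$ is within $\epsilon$ of $\mathbf Y(s)$.

### 2.2 TAKING TURNS

In the following repeated game, one robot can do a chore that benefits the other.

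$$\begin{array}{c|cc} & \text{rest} & \text{work}\\ \hline \text{rest} & 0,\,0 & 3,\,-1\\ \text{work} & -1,\,3 & -1,\,-1\end{array}$$

Resting guarantees 0, and the two values sum to at most $2/(1-\gamma)$. So in equilibrium a robot who is about to work expects at most $-1+2\gamma/(1-\gamma)$. For $\gamma<1/3$ nobody ever works. At $\gamma=1/3$, alternation becomes an equilibrium with value $(3,0)$, but no strict equilibrium involves work. Thus a theorem about approximation by strict equilibria must have exceptions.

At $\gamma=3/4$, choosing the worker by a fair coin is a strict equilibrium with value $(4,4)$. The approximate algorithm printed in Figure 6 of [1] cannot converge to this value, however many witness directions it uses. It backs up each direction separately, so at a fixed point each stored vector is either the disagreement value $(0,0)$ or a nonnegative vector $4R(a)$. Only $(0,0)$ qualifies.

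### 2.3 EQUILIBRIA AND PLANS

Until Section 5, an *equilibrium* is a strategy profile that is subgame-perfect from every initial state and uses only public randomization. These are the pure equilibria of the introduction. Let $\mathbf V(s)$ be the set of their values from $s$. Either all these sets are empty or none is.

A *plan* has a nonempty set $X_s$ of nodes for each state $s$. A node $n\in X_s$ specifies a joint action $a$ and, for each next state $s'$, a finitely supported lottery $\mu(n,s')$ over $X_{s'}$. The node values are the unique bounded solution of

$$q(n)=R(s,a)+\sum_{s'}K(s,a)(s')\,q(\mu(n,s')),\tag{1}$$

where $q$ is extended to lotteries by averaging. The plan's *value set* $\mathbf C(s)$ is the convex hull of $q(X_s)$.

Let $w_p(s)=\inf_{X_s}q_p$. A *$p$-deviation* from $a$ is a joint action $b$ that differs from $a$ in coordinate $p$ only. Its *slack* at node $n$ is

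$$q_p(n)-D_p(s,b),\qquad\text{where}\quad D_p(s,b)=R_p(s,b)+K(s,a')w_p\big|_{a'=b}.$$

That is, $D_p(s,b)$ is the value to $p$ of playing $b$ and then receiving her worst continuation. Player $p$'s *margin* $m_p$ is the infimum of her slacks. Her *stake* is

$$\omega_p=\max_s\Big(\sup_{X_s}q_p-\inf_{X_s}q_p\Big).$$

A plan is *strict* if all margins are positive. A finite plan with nonnegative margins is an equilibrium: after a deviation by $p$, play moves to her worst node at the new state. Any agent can check such a plan by solving the linear system (1).

We use the self-generation theorem [2, 3, 4] in the following form.

**Fact 1.** *The sets $\mathbf V(s)$ are compact and convex. Every plan with nonnegative margins has $\mathbf C\subseteq\mathbf V$. If an equilibrium exists, some plan with nonnegative margins has $\mathbf C=\mathbf V$.*

We call the last plan a *full plan*. It usually has infinitely many nodes. By compactness, it has a best and a worst node for each player at each state.

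### 2.4 RELATED WORK

Set-valued backups go back to Abreu, Pearce and Stacchetti [2]. Judd, Yeltekin and Conklin [5] compute inner and outer approximations for repeated games, and [1, 6] treat games with states. Abreu and Sannikov [7] and Abreu, Brooks and Sannikov [3] give faster methods and bound the number of extreme values for two players. With three players that number can be infinite [3]. We know of no earlier theorem that inner approximations converge for almost every stochastic game.

Much more is known when incentives may be violated. Kalai and Stanford [8] approximate equilibria of repeated games by finite-state approximate equilibria. Burkov and Chaib-draa [9] compute approximate equilibria by discarding grid cubes, and we borrow that device. For correlated equilibria, work begun in [10, 11] led to the algorithm of Gan and Majumdar [12], the closest result to ours. For a fixed number of players, its time is polynomial in the reciprocals of the value error and the permitted violation. They also prove that the violation cannot be dropped in the worst case. In particular, all exact equilibria with rational probabilities may be far from optimal. Our Theorem 3 removes the violation after a one-parameter perturbation, when every player has something at stake.

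Haller and Lagunoff [13] and Doraszelski and Escobar [14] prove genericity theorems for stationary equilibria. Those solve finitely many equations, whereas the equilibria here may depend on the whole history. Theorem 2 is a smoothed analysis in the sense of Spielman and Teng [15]; see [16] for such an analysis of deterministic zero-sum games.

Our restarts adapt the argument that more patient players can imitate less patient ones [2]. Section 5 uses Fudenberg and Maskin's idea of adjusting future payoffs to keep a mixing player indifferent [17].

## 3 A CONSERVATIVE ALGORITHM

The basic routine, shown in Figure 1, keeps a finite set of *cells* for each state. A cell is a closed grid box with side $h_p$ in coordinate $p$. Let $\mathbf U(s)$ be the convex hull of the cells at $s$, and let $\ell_p(s)$ be the minimum of coordinate $p$ over $\mathbf U(s)$.

Given a required margin $\xi\ge0$, a cell at $s$ is *supported* if there are a joint action $a$ and points $x(s')\in\mathbf U(s')$ such that $\hat q=R(s,a)+K(s,a)x$ lies in the cell and

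$$\hat q_p\ \ge\ R_p(s,b)+K(s,b)\ell_p+\xi\quad\text{for every }p\text{ and every }p\text{-deviation }b.$$

For each $a$ this is a linear program. With rational data and fixed $P$, the routine takes time polynomial in the input length and the number of cells.

```
PRUNE(cells, ξ)
  while some cell is unsupported
    delete it
    if some state has no cells, return "fail"
  for each remaining cell
    make a node that plays the supporting action a
    for each s', write x(s') as an average of points in cells at s',
      and use the weights as the lottery over their nodes
  return this plan
```

*Figure 1: Pruning cells and extracting a plan.*

**Theorem 1.** *Fix $S$, $P$, $A$ and $T$. Run PRUNE with $\xi=3Hh$, starting from all grid cubes of side $h$ that meet $[0,H]^P$.*

*(a) For every $\gamma$ and $R$, any plan returned is a strict finite equilibrium.*

*(b) There is a countable set $\Gamma$ such that the following holds for every $\gamma\in(0,1)\setminus\Gamma$ and Lebesgue-almost every $R$. If the game has an equilibrium, then a plan is returned for all small $h$, and its value sets converge to $\mathbf V$ in Hausdorff distance as $h\to0$.*

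*(c) For almost every pair $(\gamma,R)$ that has an equilibrium, the distance is $O(h^{1/(P+2)})$, with a constant that depends on the game.*

The transitions are never perturbed in this theorem, so it covers deterministic motion and absorbing states. The sets $\mathbf V(s)$ need not have interior points. Because the plans are strict, they remain equilibria under sufficiently small errors in $R$, $T$ and $\gamma$.

The proof is in Appendices A and B. It shows that from any game without exact ties, there is an open cone of directions in which all of its equilibrium values can be approximated by strict equilibria. Finding the cone takes some work, because one joint action can be a recommendation at one node, a tempting deviation at a second, and part of a punishment at a third.

## 4 EXACT EQUILIBRIA IN POLYNOMIAL TIME

Theorem 1 gives no bound that is uniform over games. To obtain one, we perturb a single parameter.

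### 4.1 RESTARTS

We can read $1-\gamma$ as the chance that the interaction ends after a step. Let $G[\kappa]$ be the game in which an amount $\kappa$ of this chance is replaced by a restart from a uniformly random state. Formally, $G[\kappa]$ has the same rewards, discount factor $\gamma+\kappa$, and discounted transitions $K(s,a)(s')+\kappa/N$. Write $\mathbf V[\kappa]$ for its equilibrium values.

An extra restart chance $\eta$ lets us reward compliance and punish deviation without disturbing the rest of a plan. Lemma 6 shows that it raises every margin $m_p$ by at least $\eta\,\omega_p/(NP)$, for all players at once. So we need a plan whose violations are small *relative to each player's stake*.

### 4.2 ADAPTING THE GRID

A stake can be exponentially small, or zero, so a fixed grid will not do. The routine ZOOM in Figure 2 refines a player's coordinate whenever her range of values shrinks. Here $W_p$ is the largest width of any $\mathbf U(s)$ in coordinate $p$.

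For a deterministic stationary joint policy $\pi$, let $V^\pi$ be its value function and put $Q^\pi(s,a)=R(s,a)+K(s,a)V^\pi$. Let $B$ bound the denominators of all the numbers $Q^\pi_p(s,a)$ in the game given to ZOOM. Cramer's rule supplies such a $B$ with polynomially many bits.

```
ZOOM(game, ρ)
  M ← ⌈8H/ρ⌉;  h_min ← 1/(4HMB²);  h_p ← H/M for all p
  cover [0,H]^P by M^P cells at each state
  repeat
    PRUNE(cells, 0); if it fails, return "no equilibrium"
    if some p has W_p ≤ M·h_p/2 and h_p > h_min
      halve h_p, splitting every cell
    else return the plan

SOLVE(G, κ, ε)
  for each power η of 1/2 with η ≤ min(κ, ε/(8H²)), in decreasing order
    outer ← ZOOM(G[κ], η/(NP))
    if outer is "no equilibrium", return "no equilibrium"
    inner ← ZOOM(G[κ−η], η/(NP))
    if inner is a plan
      turn inner into an equilibrium of G[κ] by Lemma 6
      if each node value of outer is within 3ε/4 of
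         inner's value set at the same state, return inner
```

*Figure 2: Computing exact equilibria with a certificate of accuracy.*

**Theorem 2.** *Fix $P$. Let $G$ be any game with rational data, and let $\epsilon,\delta\in(0,1)$ and $\kappa\in(0,(1-\gamma)/4]$ be rational. Put $n_\epsilon=N\lceil 8H/\epsilon\rceil^P\lceil 8H^2/\epsilon\rceil$.*

*(a) Whenever SOLVE halts, it either reports correctly that $G[\kappa]$ has no equilibrium, or returns an exact finite equilibrium plan of $G[\kappa]$ with rational probabilities and*
$$\mathbf C\subseteq\mathbf V[\kappa]\subseteq_\epsilon\mathbf C.$$

*(b) SOLVE halts for all but at most $n_\epsilon$ values of $\kappa$.*

*(c) For $\kappa$ outside a union of at most $n_\epsilon+1$ intervals of total length at most $\delta$, it halts in time polynomial in the input length, $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$.*

The proof is in Appendix C. Both inclusions in (a) refer to the same game, the one the agents will play. If $\kappa$ is drawn uniformly from a sufficiently fine grid in an interval of length $\sigma$, the time bound fails with probability at most $2\delta/\sigma$.

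The output can be proposed directly in the protocol of [1]. For any disagreement value $v^{\rm dis}\in[0,H]^P$, the Nash product $\prod_p\max(v_p-v_p^{\rm dis},0)$ is $PH^{P-1}$-Lipschitz on $[0,H]^P$. So the best product available in the returned plan is within $PH^{P-1}\epsilon$ of the best over all equilibria.

## 5 MIXED AND CORRELATED ACTIONS

We now consider two larger classes of subgame-perfect equilibria, both still with public randomization. In a *mixed* equilibrium, players may also randomize privately and independently, and only realized actions are observed. In a *correlated* equilibrium, a mediator privately recommends an action to each player, and the recommendations become public after the step [10, 12].

In this section $\mathbf V[\kappa]$ denotes the values of whichever class is under discussion. A node of a plan now specifies a distribution over joint actions, and its lotteries may depend on the realized action.

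**Theorem 3.** *The following hold for both classes, with $\kappa\in(0,(1-\gamma)/4]$.*

*(a) For every game $G$ and all but countably many $\kappa$, the values of exact finite equilibrium plans of $G[\kappa]$ are dense in $\mathbf V[\kappa]$. In particular, this density holds in every repeated game at all but countably many discount factors.*

*(b) Fix $P$, and in the mixed case also fix $|A|$. There is an algorithm that takes rational $G,\kappa,\epsilon,\delta$, runs within a polynomial bound as in Theorem 2(c), and returns either nothing or an exact finite equilibrium plan of $G[\kappa]$ with rational probabilities. Suppose that $\kappa$ avoids an exceptional set as in Theorem 2(c), and that each player's payoff ranges over an interval of length at least $\epsilon$ in some $\mathbf V[\kappa](s)$. Then a plan is returned, and $\mathbf V[\kappa]\subseteq_\epsilon\mathbf C$.*

The proof is in Appendix D. Some condition on stakes is needed in (b). In a constant-sum two-player game, restarts shift a player's values by the same amount at every state. The differences between these values can be irrational, while finite plans with rational probabilities have rational values.

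## 6 CONCLUSION

With public randomization, a planner rarely has to trade exact incentives for convergence. A conservative algorithm converges to the pure equilibrium set for almost every game. For a fixed number of players, one random parameter is enough to give polynomial running time with high probability.

Several questions remain. We do not know whether the countable set in Theorem 1 can be taken empty, or whether a uniform polynomial bound holds when only rewards are perturbed. The degree of our polynomial grows like $P^2$, and we have not tested the algorithms in practice.

## A Proof of Correctness of Pruning

For a fixed plan, the right side of (1) is a $\gamma$-contraction. This gives the *residual bound*: if a bounded function satisfies (1) up to error $e$ in coordinate $p$, it differs from $q_p$ by at most $e/(1-\gamma)$.

**Lemma 1.** *(a) Suppose a plan has margins at least $\xi$, and each of its node values lies in a cell at the node's state. Then this stays true throughout PRUNE, which therefore does not fail.*

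*(b) In a plan returned by PRUNE, each node's value is within $Hh_p$ of every point of its cell in coordinate $p$, and $m_p\ge\xi-2Hh_p$.*

**Proof:** (a) While the property holds, the plan's continuation values lie in $\mathbf U$, and $\ell_p\le w_p$. So every cell containing a node value is supported.

(b) Label each node by its supporting vector $\hat q$. Replacing a point of a cell by that cell's label changes coordinate $p$ by at most $h_p$. The labels therefore satisfy (1) up to $\gamma h_p$, and so $|q_p-\hat q_p|\le(H-1)h_p$. This gives the first claim, and hence $w_p\le\ell_p+Hh_p$. Substituting both bounds into the support inequality gives the second. □

With $\xi=3Hh$ the margins are at least $Hh$, which proves Theorem 1(a). The lemma also shows that PRUNE recovers every sufficiently strict plan:

(∗) If a plan with value sets $\mathbf C'$ has margins at least $3Hh$, the algorithm of Theorem 1 returns a plan with $\mathbf C'\subseteq_{Hh}\mathbf C$.

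## B Proof of Convergence for Almost Every Game

Fix $T$ and identify a game with the point $g=(\gamma,R)$ of an open unit cube. Call $g$ *untied* if $Q_p^\pi(s,a)\ne Q_p^\pi(s,b)$ for all deterministic stationary $\pi$, all $p$ and $s$, and all $a\ne b$.

For each $\gamma$, almost every $R$ is untied. Indeed, one of the two actions, say $b$, differs from $\pi(s)$. Then $R_p(s,b)$ does not enter $V^\pi$, so a tie is a nontrivial linear equation in $R$.

Our main task is the following lemma.

**Lemma 2.** *Let $g$ be untied and have an equilibrium. There are a vector $e$ with $\gamma$-coordinate 1 and positive constants $c,c',t_0$ with the following property. For $0<t\le t_0$, every game within $ct$ of $g+te$ has a plan with margins at least $ct$ and with $\mathbf V_g\subseteq_{c't}\mathbf C$.*

After adjusting the constants, we may take $e,c,c',t_0$ rational. Sections B.1–B.3 prove the lemma, and Section B.4 deduces the theorem.

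### B.1 Definitions

Take a full plan for $g$, with values $q$ and minima $w$. Let $n_j^+(s)$ and $n_j^-(s)$ be best and worst nodes for player $j$ at $s$. Put

$$r_j(s)=q(n_j^+(s))-q(n_j^-(s))\in\mathbb R^P,\qquad r_0=0.$$

Let $\Delta_p(s)\ge0$ be coordinate $p$ of $r_p(s)$.

Let $\beta_0(s)$ be the uniform lottery over the list of $2P$ nodes $n_j^\pm(s)$, and let $u(s)=q(\beta_0(s))$. Then

$$u_p(s)-w_p(s)\ge\Delta_p(s)/(2P).\tag{2}$$

For a parameter $0<\theta\le1/(2P)$, form $\beta_j(s)$ from $\beta_0(s)$ by moving probability $\theta$ from $n_j^+(s)$ to $n_j^-(s)$. Its value is $u(s)-\theta r_j(s)$.

Call a pair $(s,a)$ *used* if some node at $s$ plays $a$. For each player $p$ we need two sets of states.

- $Z_p$ is the set of states with $\Delta_p(s)=0$.
- $L_p$ is the largest subset of $Z_p$ in which every state has a used action whose successors all lie in the subset.

A pair $(s,a)$, used or not, is *rigid* for $p$ if all its successors lie in $Z_p$. It is *locked* for $p$ if they all lie in $L_p$. Rigid deviations are the difficult ones, because after them all equilibria give $p$ the same payoff.

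**Lemma 3.** *If a node plays a locked pair $(s,a)$, and $b$ is a $p$-deviation with $(s,b)$ locked, then the slack is at least a positive constant depending only on $g$.*

**Proof:** Choose $\pi$ to play, on $L_p$, used actions that stay in $L_p$. All nodes at a state $s'\in L_p$ have $q_p=w_p(s')$, so (1) gives $w_p=V_p^\pi$ on $L_p$. The slack is therefore $Q_p^\pi(s,a)-Q_p^\pi(s,b)$. This is nonnegative, is nonzero because $g$ is untied, and takes finitely many values. □

### B.2 The perturbed game and plan

For a function $d:S\times A\to\mathbb R^P$ to be chosen, consider the game with the same $T$, discount factor $\gamma+t$, and rewards

$$R(s,a)-t\,T(s,a)u+t\theta\,d(s,a).$$

This game has the form $g+te$.

The new plan has nodes $(n,j)$ with $j\in\{0,\dots,P\}$. We think of $j\neq0$ as a grudge against player $j$. Node $(n,j)$ plays the action of $n$. On reaching $s'$, it proceeds as follows.

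- With probability $\gamma/(\gamma+t)$, draw $n'$ from $\mu(n,s')$, and move to $(n',j)$ or $(n',0)$ with equal chances.
- With probability $t/(\gamma+t)$, draw $n'$ from $\beta_j(s')$ and move to $(n',0)$.

Let $\mathsf E$ be the operator that averages over $s'\sim T(s,a)$ and then over the first kind of move. Let $y$ be the bounded solution of

$$y(n,j)=d(s,a)-T(s,a)r_j+\gamma(\mathsf Ey)(n,j).\tag{3}$$

It does not depend on $t$ or $\theta$. Substitute $q+t\theta y$ into the new plan's value equation. The two terms $\pm t\,T(s,a)u$ cancel, and by (1) and (3) the remaining error is at most $t^2\theta\|y\|$. By the residual bound, the new values are

$$q^t(n,j)=q(n)+t\theta\,y(n,j)+O(t^2),\tag{4}$$

uniformly over nodes and $\theta$.

The next lemma says that a grudge has a definite cost at every state of $Z_p\setminus L_p$.

**Lemma 4.** *There is $c_0>0$, independent of $d$, such that $y_p(n,0)-y_p(n,p)\ge c_0$ for every $p$ and every node $n$ at a state of $Z_p\setminus L_p$.*

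**Proof:** Write $f(n)$ for this difference, at any node. By (3),

$$f(n)=T(s,a)\Delta_p+\frac\gamma2\sum_{s'}T(s,a)(s')\,f(\mu(n,s')).$$

So $f$ is nonnegative and does not depend on $d$. Let $\tau$ be the least positive transition probability.

Put $Z^0=Z_p$. Let $Z^{k+1}$ consist of the states of $Z^k$ that have a used action with all successors in $Z^k$. These sets decrease to $L_p$ in at most $N$ steps.

A node at a state of $Z^k\setminus Z^{k+1}$ reaches some $s'\notin Z^k$ with probability at least $\tau$. If $s'\notin Z_p$, then $f(n)\ge\tau\Delta_p(s')>0$. Otherwise $s'\in Z^i\setminus Z^{i+1}$ for some $i<k$, and $f(n)\ge(\gamma\tau/2)\inf_{X_{s'}}f$. Induction on $k$ gives a uniform positive bound. □

Infinitely many nodes may share the one number $d_p(s,a)$, so we cannot control their values separately. We can, however, control the infimum of their changes.

**Lemma 5.** *Given any numbers $m(s,a)$ for the used pairs, we can choose $d_p$ on those pairs so that the infimum of $y_p$ over the nodes playing $(s,a)$ equals $m(s,a)$.*

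**Proof:** Write coordinate $p$ of (3) as $y_p=d_p+z$, where $z=-(Tr_j)_p+\gamma\mathsf Ey_p$. The bounded function $z$ depends continuously on the finite vector $d_p$. We need a fixed point of the continuous map

$$\Phi(d_p)(s,a)=m(s,a)-\inf\{z(n,j): n\text{ plays }(s,a)\}.$$

Schaefer's theorem [18] says that a continuous map $\Phi$ of $\mathbb R^k$ has a fixed point if the solutions of $x=\lambda\Phi(x)$, over all $\lambda\in[0,1]$, form a bounded set.

Take such a solution. Let $z_-=\inf z$ and $z_+=\sup z$, and let $b_0$ bound $|m|$ and all $\|r_j(s)\|$. At a node playing $(s,a)$, we have $y_p=\lambda m(s,a)+z-\lambda\inf z$, where this infimum is over the nodes playing $(s,a)$. Hence everywhere

$$(1-\lambda)z_--b_0\ \le\ y_p\ \le\ z_+-\lambda z_-+b_0.$$

Since $\mathsf E$ averages, the definition of $z$ gives

$$z_-\ge\gamma(1-\lambda)z_--2b_0,\qquad z_+\le\gamma(z_+-\lambda z_-)+2b_0.$$

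Subtracting yields $z_+-z_-\le4b_0H$. The first inequality yields $z_-\ge-2b_0H$. The second yields

$$z_-\le\gamma(z_+-z_-)+\gamma(1-\lambda)z_-+2b_0,$$

so $z_-\le H(4b_0H+2b_0)$. Thus $z$, and with it $d_p$, is bounded independently of $\lambda$. □

### B.3 All constraints become strict

**Proof of Lemma 2:** Put $c_1=\gamma\tau c_0/4$. For each player $p$, apply Lemma 5 with $m(s,a)=-c_1$ on locked used pairs and $m(s,a)=0$ on the other used pairs. This determines $y$. Define

$$\underline y_p(s)=\inf_{n\in X_s,\ j}y_p(n,j),\qquad \psi_p(s,b)=d_p(s,b)+\gamma T(s,b)\underline y_p.$$

On unused pairs, $d_p$ does not affect $y$. Choose it there so that $\psi_p\le-2c_1$.

Consider a new node $(n,j)$ playing $(s,a)$, and a $p$-deviation $b$. Write $D_p^t$ for the new deviation values.

*Suppose $(s,b)$ is not rigid.* By (4),

$$D_p^t(s,b)=D_p(s,b)-t\,T(s,b)(u_p-w_p)+O(t\theta)+O(t^2),$$

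and $q_p^t(n,j)=q_p(n)+O(t\theta)+O(t^2)$, with constants independent of $\theta$. By (2), $T(s,b)(u_p-w_p)>0$. There are finitely many such pairs, and the old slacks are nonnegative. So we can fix $\theta$ small enough that, for small $t$, all these new slacks are at least a positive constant times $t$.

*Suppose $(s,b)$ is rigid.* On $Z_p$ we have $u_p=w_p$, and by (4) the new minimum is $w_p+t\theta\underline y_p+O(t^2)$. The new slack is therefore

$$\big[q_p(n)-D_p(s,b)\big]+t\theta\,\big[y_p(n,j)-\psi_p(s,b)\big]+O(t^2).\tag{5}$$

If $(s,b)$ is used, we bound $\psi_p(s,b)$ as follows. Take any node $(n',j')$ playing it. Coordinate $p$ of $r_{j'}$ vanishes on $Z_p$, so (3) gives

$$y_p(n',j')=d_p(s,b)+\gamma(\mathsf Ey_p)(n',j')\ \ge\ \psi_p(s,b).$$

If $(s,b)$ is not locked, then $\mathsf E$ puts weight at least $\tau/2$ on grudge-free nodes at states of $Z_p\setminus L_p$. By Lemma 4, $y_p\ge\underline y_p+c_0$ at those nodes. The last inequality then improves by $\gamma\tau c_0/2=2c_1$. Taking the infimum over $(n',j')$, we obtain

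$$\psi_p(s,b)\le-c_1\ \text{ if }(s,b)\text{ is locked},\qquad \psi_p(s,b)\le-2c_1\ \text{ if it is not}.$$

These bounds hold for unused pairs too, by construction.

On the other side, $y_p(n,j)\ge-c_1$ always, and $y_p(n,j)\ge0$ if $(s,a)$ is not locked. So the second bracket in (5) is at least $c_1$ unless both pairs are locked. In that case Lemma 3 bounds the first bracket below by a positive constant.

Thus for small $t$ all margins in $g+te$ are at least $c_2t$, for some $c_2>0$. By (4), the value sets are within $O(t)$ of $\mathbf V_g$. Finally, the residual bound shows that the values and slacks of a fixed plan are Lipschitz in $(\gamma,R)$ near $g$, with a constant that does not depend on the plan. So the same plan works throughout a ball of radius $ct$, for small enough $c$. □

### B.4 The exceptional games

We finish with the classical observation that a set which avoids a cone at each of its points is thin.

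**Proof of Theorem 1(b):** For a state $s$ and a rational open ball $O\subset\mathbb R^P$, let $\mathcal E(s,O)$ be the set of untied games in which $\mathbf V(s)$ meets $O$ but no strict plan's value set at $s$ does.

Suppose an untied game with an equilibrium belongs to none of these sets. Cover each $\mathbf V(s)$ by finitely many rational balls that meet it and have diameter at most $\epsilon$, and take a strict plan for each ball. The disjoint union of these plans is strict, since taking a union only lowers $w$. Its value sets come within $\epsilon$ of all of $\mathbf V$. By (∗), the algorithm converges in this game.

It remains to bound $\mathcal E(s,O)$. By Lemma 2, each $g$ in it has rational $e,c,t_0$ such that, for $0<t\le t_0$, no game within $ct$ of $g+te$ is in $\mathcal E(s,O)$. Split $\mathcal E(s,O)$ into countably many pieces, each with common $e,c,t_0$ and with diameter less than $t_0$. Two games $g,g'$ in one piece, with discount factors $\gamma<\gamma'$, satisfy

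$$\|(g'-\gamma'e)-(g-\gamma e)\|\ge c(\gamma'-\gamma).$$

Take the slice of the piece at each $\gamma$, and translate it by $-\gamma e$ into reward space. By the inequality, different slices then have disjoint closures. Only countably many of these closures can have positive measure. Let $\Gamma$ collect the corresponding $\gamma$, over all pieces and all $(s,O)$. For $\gamma\notin\Gamma$, almost every $R$ is untied and lies in no $\mathcal E(s,O)$. □

**Proof of Theorem 1(c):** It suffices to treat one of the countably many classes of untied games with equilibria that share $H$ and rational constants $e,c,c',t_0$ from Lemma 2.

Let $\epsilon=2^{-k}$ and $\nu=\epsilon^{P+2}$. For a state $s$ and a point $v$ of the $\epsilon$-grid in $[0,H]^P$, let $\mathcal E$ be the set of games in the class such that:

- $\mathbf V(s)$ comes within $\epsilon$ of $v$, and
- no plan with margins at least $\nu$ has a value set at $s$ within $2\epsilon$ of $v$.

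By Lemma 2, the translates $\mathcal E+(i\nu/c)e$, for integers $0\le i\le(c/\nu)\min(t_0,\epsilon/c')$, are at distance at least $\nu$ from one another. They lie in a fixed bounded set. So the closure of $\mathcal E$ has measure $O(\nu/\epsilon)$. Summing over the $O(\epsilon^{-P})$ choices of $(s,v)$ gives $O(2^{-k})$.

By the Borel–Cantelli lemma, almost every game in the class avoids all these sets for all large $k$. A union of plans then gives a plan with margins at least $\epsilon^{P+2}$ and $\mathbf V\subseteq_{3\epsilon}\mathbf C$. Apply (∗) with the smallest $\epsilon=2^{-k}$ for which $\epsilon^{P+2}\ge3Hh$. □

## C Proof of the Polynomial Bound

The discount factors in this appendix never exceed $(1+\gamma)/2$, where $\gamma$ is that of the base game, so one $H$ serves throughout. In Lemmas 6 and 7, $G$ stands for any of these games. Note that $G[\kappa][\eta]=G[\kappa+\eta]$.

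### C.1 Repairing a plan

**Lemma 6.** *Suppose a finite or full plan for $G$ has $m_p\ge-\eta\,\omega_p/(NP)$ for every $p$. Then $G[\eta]$ has a plan on the same nodes with nonnegative margins and with values $q+\zeta$, for a single vector $\zeta$ with $\|\zeta\|\le\eta H^2$.*

**Proof:** Let $\beta(s')$ pick a player uniformly and move to her best node at $s'$. Replace $\mu(n,s')$ by the mixture of $\mu(n,s')$ and $\beta(s')$ with weights proportional to $K(s,a)(s')$ and $\eta/N$.

Let $\bar u$ and $\bar w$ be the averages over states of $q(\beta(s'))$ and $w(s')$. Considering the state at which $p$'s stake is attained, we get $\bar u_p-\bar w_p\ge\omega_p/(NP)$.

Define $\zeta$ by $\zeta=(\gamma+\eta)\zeta+\eta\bar u$. Then $\|\zeta\|\le\eta H^2$, and $q+\zeta$ solves the new equation (1). The new deviation value is

$$D_p(s,b)+(\gamma+\eta)\zeta_p+\eta\bar w_p=D_p(s,b)+\zeta_p-\eta(\bar u_p-\bar w_p).$$

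So every slack of $p$ rises by at least $\eta\,\omega_p/(NP)$. □

Applying the lemma to a full plan gives

$$\mathbf V[\kappa]\subseteq_{\eta H^2}\mathbf V[\kappa+\eta].\tag{6}$$

### C.2 The adaptive grid

**Lemma 7.** *Let $0<\rho\le1$. For fixed $P$, ZOOM runs in time polynomial in the input length and $H/\rho$. It either reports correctly that there is no equilibrium, or returns a finite plan with $\mathbf V\subseteq_{\rho H}\mathbf C$ and $m_p\ge-\rho\,\omega_p$ for all $p$.*

**Proof:** The inequality $W_p\le Mh_p$ always holds, so each state has at most $M^P$ cells. There are $O(P\log(HB))$ halvings. This gives the time bound.

By Lemma 1(a), the cells always contain the node values of a full plan, if one exists. So a report of no equilibrium is correct. Otherwise Lemma 1(b) gives the inclusion, because $Hh_p\le H^2/M\le\rho H$. It also gives $m_p\ge-2Hh_p$ and $|\omega_p-W_p|\le2Hh_p$. At termination each player falls into one of two cases.

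*Case 1: $W_p>Mh_p/2$.* Then $\omega_p\ge(M/2-2H)h_p\ge2Hh_p/\rho$, as required.

*Case 2: $W_p\le Mh_p/2$ and $h_p\le h_{\min}$.* Then $\omega_p\le Mh_{\min}$. For each pair $(s,a)$ used by the plan, (1) gives

$$|R_p(s,a)+K(s,a)w_p-w_p(s)|\le\omega_p.$$

So every deterministic stationary $\pi$ made of used pairs has $\|V_p^\pi-w_p\|\le H\omega_p\le1/(4B^2)$. Distinct rationals with denominators at most $B$ differ by at least $B^{-2}$. Hence all these policies have the same value function $v$ for player $p$.

Every used pair belongs to one of these policies, so $v(s)=R_p(s,a)+K(s,a)v$ for every used pair. By uniqueness in (1), $q_p=v(s)$ on all of $X_s$. Each slack of $p$ is thus a difference of two numbers of the form $Q_p^\pi(s,\cdot)$. It is at least $-2Hh_{\min}>-B^{-2}$, and so it is nonnegative. □

### C.3 Counting jumps

Call $\kappa\in[\eta,(1-\gamma)/4]$ *$\eta$-bad* if the inclusion $\mathbf V[\kappa+\eta]\subseteq_{\epsilon/4}\mathbf V[\kappa-\eta]$ fails.

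**Lemma 8.** *A set of $\eta$-bad points that are pairwise at least $2\eta$ apart has at most $n_\epsilon$ members.*

**Proof:** For each member $\kappa$, choose $s$ and $v\in\mathbf V[\kappa+\eta](s)$ farther than $\epsilon/4$ from $\mathbf V[\kappa-\eta](s)$. Label $\kappa$ by $s$, by a grid cube of side $\epsilon/8$ containing $v$, and by a grid interval of length $\epsilon/(8H^2)$ containing $\kappa$. There are at most $n_\epsilon$ labels.

Suppose $\kappa<\kappa'$ share a label, with chosen points $v$ and $v'$. Since $\kappa+\eta\le\kappa'-\eta$, inclusion (6) gives a point of $\mathbf V[\kappa'-\eta](s)$ within $\epsilon/8$ of $v$. That point is within $\epsilon/4$ of $v'$, a contradiction. □

**Proof of Theorem 2:** Write $\mathbf C^{\rm out}$ for the value sets of the outer plan and $\mathbf C^{\rm in}$ for those of the repaired inner plan. Recall that $\eta H^2\le\epsilon/8$. Whenever these plans exist, Lemmas 6 and 7 give

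$$\mathbf V[\kappa]\subseteq_{\epsilon/8}\mathbf C^{\rm out}\subseteq_{\epsilon/8}\mathbf V[\kappa+\eta],\qquad \mathbf V[\kappa-\eta]\subseteq_{\epsilon/4}\mathbf C^{\rm in}\subseteq\mathbf V[\kappa].$$

By convexity, the halting test says that $\mathbf C^{\rm out}\subseteq_{3\epsilon/4}\mathbf C^{\rm in}$. It takes one linear program per node. Part (a) follows.

Suppose $\kappa$ is not $\eta$-bad and the outer call returns a plan. Then $\mathbf V[\kappa+\eta]$ is nonempty. Hence so is $\mathbf V[\kappa-\eta]$, and the inner call returns a plan. Chaining the inclusions gives $\mathbf C^{\rm out}\subseteq_{5\epsilon/8}\mathbf C^{\rm in}$. So SOLVE halts in any round in which $\kappa$ is not $\eta$-bad.

If SOLVE ran forever on $n_\epsilon+1$ values of $\kappa$, they would contradict Lemma 8 for small $\eta$. This proves (b).

For (c), let $\eta^*$ be the largest power of $1/2$ not exceeding $\min(\epsilon/(8H^2),\ \delta/(5n_\epsilon))$. Take a maximal set of $\eta^*$-bad points that are pairwise at least $2\eta^*$ apart. By Lemma 8, the intervals of length $4\eta^*$ centered at these points number at most $n_\epsilon$, and they cover all the bad points. Together with $(0,\eta^*)$ they have total length at most $\delta$. For every other $\kappa$, SOLVE halts by round $\eta^*$, and Lemma 7 bounds the time. □

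## D Proof for Mixed and Correlated Actions

### D.1 Definitions

A node now has a distribution $\alpha$ on $A$, which is a product distribution in the mixed case, and lotteries $\mu(n,a,s')$. Its values are

$$q(n,a)=R(s,a)+\sum_{s'}K(s,a)(s')\,q(\mu(n,a,s')),\qquad q(n)=\sum_a\alpha(a)\,q(n,a).$$

In the mixed case, the *gain* from action $b_p$ is

$$g_p(n,b_p)=\mathbb E_{a\sim\alpha}\,q_p\big(n,(b_p,a_{-p})\big)-q_p(n).$$

Player $p$ has *defect* at most $e_p$ if all her gains are at most $e_p$, and those on the support of $\alpha_p$ are at least $-e_p$.

In the correlated case, she has defect at most $e_p$ if, at every node,

$$\mathbb E\big[D_p(s,(b_p,a_{-p}))-q_p(n,a)\ \big|\ a_p\big]\le e_p$$

for every $b_p$ and every recommendation $a_p$ of positive probability.

Fact 1 holds for both classes with "zero defects" in place of "nonnegative margins" [4, 10, 12].

### D.2 Repair

**Lemma 9.** *Suppose a finite or full plan has defects $e_p\le\eta\,\omega_p/(2NP)$. Then the conclusion of Lemma 6 holds, with zero defects.*

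**Proof:** In the correlated case the proof of Lemma 6 applies without change.

In the mixed case, define $n_j^\pm$ and $r_j$ as in Section B.1. Put $F_j=\frac{\eta}{NP}\sum_{s'}r_j(s')$, and let $f_j$ be coordinate $j$ of $F_j$. Then $f_j\ge2e_j$.

Set $z_j(n,a_j)=-g_j(n,a_j)/f_j$ on the support of $\alpha_j$, and $z_j=-1/2$ off it. If $f_j=0$, then $e_j=0$, and we set $z_j=0$ instead. In all cases $|z_j|\le1/2$, and $z_j$ has mean zero under $\alpha_j$.

Mix in restarts with the same weights as in Lemma 6. At a restart after $(n,a)$, pick $j$ uniformly. Move to $n_j^+(s')$ with probability $1/2+z_j(n,a_j)$, and to $n_j^-(s')$ otherwise. Let $\bar u$ be the average of all the vectors $q(n_j^\pm(s'))$, and define $\zeta$ from $\bar u$ as before.

With node values $q+\zeta$, the new action values are

$$q(n,a)+\zeta+\sum_jz_j(n,a_j)F_j.$$

These average to $q(n)+\zeta$, so $q+\zeta$ is indeed the new value function. By independence, the terms with $j\ne p$ have mean zero whatever $p$ plays. Her new gain is therefore $g_p+z_pf_p$. This is zero on her support and nonpositive off it. □

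It follows that (6) and Lemma 8 hold for both classes. Neither uses rationality of the data.

### D.3 Finite plans

**Proof of Theorem 3(a):** By Lemma 8, for each $\epsilon=1/k$ at most $n_\epsilon$ points are $\eta$-bad for all sufficiently small $\eta$. Exclude these countably many points. For any other $\kappa$ and any such $\epsilon$, choose $\eta\le\min(\kappa,\epsilon/(8H^2))$ for which $\kappa$ is not bad. By (6),

$$\mathbf V[\kappa]\subseteq_{3\epsilon/8}\mathbf V[\kappa-\eta].\tag{7}$$

Take a full plan for $G[\kappa-\eta]$. At each state, partition the node values by a grid of side $h$. Keep one node from each part, and redirect all lotteries to the kept nodes. By the residual bound, values, stakes and defects change by $O(Hh)$. For a player with zero stake they do not change at all. So Lemma 9 applies for small $h$. It yields a finite equilibrium plan of $G[\kappa]$ with $\mathbf V[\kappa]\subseteq_\epsilon\mathbf C$.

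In a repeated game, $G[\kappa]$ differs from $G$ only in its discount factor. Countably many intervals $(\gamma,\gamma+(1-\gamma)/4]$ cover $(0,1)$, which gives the last claim. □

**Proof of Theorem 3(b):** Take $\eta=\eta^*$ and the exceptional intervals from the proof of Theorem 2, defined using the present class of equilibria. Return nothing if $\kappa<\eta$. Otherwise put $h=\eta\epsilon/(80NPH)$, and run PRUNE on $G[\kappa-\eta]$ with cubes of side $h$. The support test now chooses a distribution $\alpha$ and continuations $x(a,s')\in\mathbf U(s')$, as follows.

*Correlated case.* Require that the expected value lie in the cell and that the incentive inequalities hold with $\ell$ in place of $w$. Introduce nonnegative weights on the corners of the cells at $s'$, summing to $\alpha(a)$, to represent $\alpha(a)x(a,s')$. The test is then a linear program.

*Mixed case.* Enumerate the product distributions whose individual probabilities are multiples of $1/k$, where $k=\lceil H\sum_p|A_p|/h\rceil$. There are polynomially many. For each, test by linear programming whether the expected value can be within $h$ of the cell with defects at most $h$. Any mixed action can be rounded to this grid without enlarging its support. Rounding all players' actions changes each relevant expectation by at most $h/2$.

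In both cases, cells containing node values of a full plan pass the test, as in Lemma 1(a). Each label is within $2h$ of every point of its cell. The argument of Lemma 1(b) then shows that each node's value is within $2Hh$ of every point of its cell. So each $q(n,a)$ is within $2Hh$ of the value used in the test, and $w_p\le\ell_p+2Hh$. The extracted plan therefore has defects at most $5Hh$ and satisfies $\mathbf V[\kappa-\eta]\subseteq_{2Hh}\mathbf C$.

If every stake of this plan is at least $\epsilon/8$, then $5Hh=\eta\epsilon/(16NP)\le\eta\,\omega_p/(2NP)$. In that event, apply Lemma 9 and return the result, which is an exact equilibrium with rational probabilities. Otherwise return nothing.

Finally, assume the hypotheses of (b). Then (7) holds, and $2Hh\le\epsilon/16$, so $\mathbf V[\kappa]\subseteq_{7\epsilon/16}\mathbf C$ before the repair. Each stake is thus at least $\epsilon-7\epsilon/8=\epsilon/8$, and a plan is returned. The repair moves values by at most $\epsilon/8$, so the returned plan has $\mathbf V[\kappa]\subseteq_\epsilon\mathbf C$. □
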